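# An Internal Model Principle for Robust Consensus Tracking under Directed Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many copies of the leader's dynamics a follower needs for robust consensus tracking under unknown directed switching. There are at least two heterogeneous uncertain linear followers, each with $q$ outputs and a full column rank input matrix, and the leader's eigenvalues lie on the imaginary axis. One linear control law must work, on one open set of plant parameters, for all jointly connected switching digraphs with a prescribed dwell time. Its gains may depend on the current neighbor set, and neighbors may exchange their entire states. Let $\alpha$ and $\beta$ be the minimal and characteristic polynomials of the leader. We prove that the characteristic polynomial of each follower's controller, taken when that follower has no neighbor, is divisible by $\alpha^q\beta$, or by $\alpha^q\beta/s$ if the leader has a zero eigenvalue. Thus the extra copy of the leader supplied by a distributed observer is necessary, apart from one integrator. Under the usual controllability and transmission zero conditions, both divisors are shown to be sharp.

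## 1 Introduction

In consensus tracking, a group of followers must reproduce the output of a leader that only some of them can observe. For heterogeneous linear followers, the problem is usually treated as cooperative output regulation, and two designs dominate the literature ([1]).

The first design is the distributed observer. Each follower runs one copy of the leader $\dot v=Sv$ and synchronizes it with those of its neighbors. If $S$ has no eigenvalue with positive real part, one fixed observer converges under every jointly connected switching digraph ([2, 3]). Exponentially unstable leaders were recently treated on undirected networks, under a bound that depends on the switching ([4]). The feedforward control built on the observer requires exact plant data.

The second design is the distributed internal model ([5, 6]). A follower with $q$ outputs runs $q$ copies of the minimal polynomial of $S$, driven by relative outputs. This design tolerates parameter uncertainties, but its general theory concerns fixed graphs. A switching design for square followers was given in [7].

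Tang [8] handled uncertainty and switching together by placing a $q$-copy internal model behind a distributed observer, and left more general graphs as future work. A related design for time-varying digraphs appears in [9]. The controller of [8] contains the leader $q+1$ times, and one may ask whether the last copy is needed. The classical necessary conditions do not settle this. Robustness requires $q$ copies ([10]), and synchronization requires an internal model common to all agents ([11]). A single $q$-copy meets both conditions, and on a fixed graph it can serve both purposes ([6]).

We show that under unknown directed switching the two costs add up. Let $S$ be $m\times m$ with imaginary-axis eigenvalues, minimal polynomial $\alpha$ of degree $p_m$, and characteristic polynomial $\beta$. Our contributions are as follows.

- We prove an internal model principle for linear laws that work robustly under all jointly connected switching digraphs. If there are at least two followers and their input matrices have full column rank, every controller contains the modes of $\alpha^q\beta$, with at most one integrator missing (Theorem 1). This holds however large the dwell time is and however much the neighbors communicate.
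- We show that the count is exact under the standard solvability conditions (Theorem 2). For nonsingular $S$, the least controller order is $qp_m+m$, the order of the state feedback law in [8]. For singular $S$, a new design saves the one integrator.

For diagonalizable $S$, the lower bound also extends to smooth nonlinear laws with local exponential stability (Corollary 1).

Section 2 formulates the problem and Section 3 proves the results. An example and conclusions follow.

*Notations:* $\mathrm j=\sqrt{-1}$, $\mathbf e_1$ is the first coordinate vector, and $|\cdot|$ is the Euclidean norm. A *composition series* of a family of matrices is a maximal chain of common invariant subspaces. Its successive quotients are called *factors*; they carry the diagonal blocks of a finest simultaneous block triangularization. We use three standard facts.

- **(F1)** The factors are unique up to order and isomorphism (Jordan–Hölder, [12]).
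- **(F2)** Over $\mathbb C$, the unital algebra generated by the family induces arbitrary, independently chosen linear maps on pairwise nonisomorphic factors (Burnside and the density theorem, [12]).
- **(F3)** If a real matrix preserves a closed convex pointed cone with nonempty interior, then its spectral radius is an eigenvalue, with a left eigenvector that is nonnegative on the cone (Perron–Frobenius, [13, Chapter 1]).

## 2 Problem Formulation

There are $N\ge2$ followers

$$
\dot x_i=A_i(w)x_i+B_i(w)u_i,\qquad y_i=C_i(w)x_i+D_iu_i, \tag{1}
$$

with $x_i\in\mathbb R^{n_i}$, $n_i\ge 1$, $u_i\in\mathbb R^{p_i}$ and $y_i\in\mathbb R^q$. Here $A_i(w)=A_i+\Delta A_i$, and likewise for $B_i$ and $C_i$. The vector $w_i$ collects all entries of $\Delta A_i,\Delta B_i,\Delta C_i$, and $w=\mathrm{col}(w_1,\dots,w_N)$. We take $D_i$ as known, which only strengthens the lower bound. The leader (node 0) is

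$$
\dot v=Sv,\qquad y_0=-Fv,\qquad v\in\mathbb R^m, \tag{2}
$$

with $(F,S)$ observable. The tracking errors are $e_i=y_i-y_0$.

The topology is a switching digraph on $\{0,\dots,N\}$. We write $\mathcal N_i(t)$ for the set of agents from which follower $i$ receives information, and set $a_{ij}(t)=1$ for $j\in\mathcal N_i(t)$ and $a_{ij}(t)=0$ otherwise. Fix a dwell time $\tau_0>0$. A switching signal is *admissible* if it holds each graph for at least $\tau_0$ and is jointly connected. The latter means that, for some $T>0$ depending on the signal, the union of the graphs over every interval of length $T$ contains a path from the leader to each follower.

We consider the linear distributed laws

$$
\begin{aligned}
u_i&=K_{1i}x_i+K_{2i}\xi_i+K_{3i}y_i+K_{4i}d_i,\\
\dot\xi_i&=G_i\xi_i+L_{1i}x_i+L_{2i}y_i+L_{3i}d_i .
\end{aligned} \tag{3}
$$

The vector $d_i$ stacks $(x_j,\xi_j,y_j)$ for all followers $j\in\mathcal N_i(t)$, together with $v$ if $0\in\mathcal N_i(t)$. The state $\xi_i$ has any fixed finite dimension, and every matrix in (3) may depend arbitrarily on $\mathcal N_i(t)$. The equations for the inputs must be uniquely solvable for each graph, so in particular $I-K_{3i}D_i$ is invertible. We write $G_i^0$ for the value of $G_i$ when $\mathcal N_i=\emptyset$.

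The robust consensus tracking problem is the following. *Find a law (3) and an open neighborhood $W$ of $w=0$ such that, for every $w\in W$ and every admissible signal,*

- **(P1)** *all closed-loop solutions with $v=0$ tend to zero;*
- **(P2)** *$e_i(t)\to0$ for all $i$ and all initial conditions.*

**Assumption 1.** All eigenvalues of $S$ lie on the imaginary axis. Jordan blocks are allowed.

**Assumption 2.** Each $B_i$ has full column rank.

**Assumption 3.** Each $(A_i,B_i)$ is controllable, and for every eigenvalue $\lambda$ of $S$,

$$
\operatorname{rank}\begin{bmatrix}A_i-\lambda I&B_i\\C_i&D_i\end{bmatrix}=n_i+q .
$$

Assumption 2 is used only for the lower bound, and Assumption 3 only for the constructions.

**Remark 1.** The class (3) includes output feedback laws and laws that exchange only relative outputs. No diffusive structure is assumed. The designer may know $N$ and $\tau_0$, but neither the law nor $W$ may depend on the switching signal. The observer of [2] has the same independence of the signal.

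## 3 Main Results

Define

$$
\chi_*(s)=\begin{cases}\alpha(s)^q\beta(s),&\det S\ne0,\\ \alpha(s)^q\beta(s)/s,&\det S=0.\end{cases}
$$

We first show that $\chi_*$ divides $\det(sI-G_i^0)$. The idea is that two followers can pass a signal back and forth while the leader resets them in turn, which amplifies any overshoot. The absence of overshoot forces one factor of a special kind for each mode of the leader. The uncertain plant can account for at most one such factor. The others belong to the controller and are distinct from the classical internal model.

Until Theorem 1, suppose that Assumptions 1 and 2 hold and that (3) solves the problem. Shrink $W$ to a product $W_1\times\dots\times W_N$ on which every $B_i(w)$ has full column rank. By symmetry it suffices to study follower 1.

We use eight *basic graphs* $g=(k,l)$, in which followers $3,\dots,N$ listen only to the leader. Follower 1 listens to $k\in\{-,0,2\}$ and follower 2 listens to $l\in\{-,0,1\}$, where "$-$" means nobody. The cycle $(2,1)$ is excluded. With $z_i=\mathrm{col}(x_i,\xi_i)$, $z=\mathrm{col}(z_1,z_2)$ and $e=\mathrm{col}(e_1,e_2)$, the first two followers obey

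$$
\dot z=\mathbf A_gz+\mathbf B_gv,\qquad e=\mathbf C_gz+\mathbf D_gv .
$$

Each $\mathbf A_g$ is block triangular, and its $i$-th diagonal block depends only on $\mathcal N_i$. This block is Hurwitz when $\mathcal N_i\neq\emptyset$, because the constant graphs $(0,0)$, $(2,0)$ and $(0,1)$ are admissible. Let $\mathcal A_0$ and $\mathcal A_1$ be the blocks of follower 1 for $\mathcal N_1=\emptyset$ and $\mathcal N_1=\{2\}$.

Let $\Sigma$ be the semigroup generated by all $e^{\mathbf A_gt}$ with $t\ge\tau_0$. Let $\mathcal O$ be the largest subspace that is invariant under every $\mathbf A_g$ and annihilated by every $\mathbf C_g$. In Lemmas 1–3, $w\in W$ is fixed and arbitrary.

**Lemma 1.** *Every element of $\Sigma$ has spectral radius at most one. Moreover, there is a matrix $\mathbf X=\mathrm{col}(\mathbf X_1,\mathbf X_2)$ such that, for every basic graph $g$,*

$$
\mathbf C_g\mathbf X+\mathbf D_g=0,\qquad \operatorname{im}(\mathbf A_g\mathbf X+\mathbf B_g-\mathbf XS)\subset\mathcal O. \tag{4}
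$$

**Proof:** For $\Phi\in\Sigma$ and $k\ge1$, the matrix $e^{k\tau_0\mathbf A_{00}}\Phi$ is the monodromy matrix of an admissible periodic signal. By (P1), its trace has modulus at most $\dim z$. By the Cayley–Hamilton theorem, $I$ is a linear combination of finitely many $e^{k\tau_0\mathbf A_{00}}$ with $k\ge1$. Hence the trace is bounded on $\Sigma$. Applying this to the powers of $\Phi$ proves the first claim.

Define $\mathbf X$ by $\mathbf XS=\mathbf A_{00}\mathbf X+\mathbf B_{00}$, and put $\tilde z=z-\mathbf Xv$. Take any finite sequence of basic graphs, each held for at least $\tau_0$, of total duration $t_1$. Append $(0,0)$ for a time $\tau\ge\tau_0$, and repeat with period $T=t_1+\tau$. Then

$$
\tilde z(T)=e^{\mathbf A_{00}\tau}\big(\Phi\tilde z(0)+\Gamma v(0)\big),
$$

where $\Phi$ and $\Gamma$ do not depend on $\tau$. Since $e^{-ST}$ grows at most polynomially, the equation $Ye^{ST}=e^{\mathbf A_{00}\tau}(\Phi Y+\Gamma)$ has, for large $\tau$, a unique solution $Y_\tau$, and $Y_\tau\to0$ as $\tau\to\infty$.

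The solution with $\tilde z(0)=Y_\tau v(0)$ has $e(kT+t)=E_\tau(t)e^{SkT}v(0)$ for some matrix $E_\tau(t)$. By (P2) and Assumption 1, $E_\tau(t)=0$. Letting $\tau\to\infty$, we find that $\tilde z(0)=0$ gives $e=0$ on $[0,t_1)$.

Consider the subspace of initial pairs $(\tilde z,v)$ for which $e$ vanishes along every finite sequence of basic graphs. By analyticity in the durations, the dwell time plays no role in this definition. So this is the largest subspace that is invariant in every mode and has zero error in every mode. It contains $\{0\}\times\mathbb R^m$, and therefore equals $\mathcal O\times\mathbb R^m$. This gives (4). ∎

From now on all spaces are complexified. Fix an eigenvalue $\lambda$ of $S$, with multiplicity $m_\lambda$ in $\beta$ and $\nu_\lambda$ in $\alpha$. Let $\Pi$ be the spectral projector of $\mathcal A_0$ at $\lambda$. Let $\mathcal M$ be the semigroup generated by $\Pi$ and the matrices $e^{(\mathcal A_k-\lambda I)t}$, where $k\in\{0,1\}$ and $t\ge\tau_0$.

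The next lemma expresses the absence of overshoot. Its invariant norm is built in the standard way ([14]).

**Lemma 2.** *There is a subspace $Z\subset\operatorname{im}\Pi$ of complex dimension $m_\lambda$ with the following property. For each nonzero $\zeta_1\in Z$, some linear functional $\ell$ satisfies*

$$
\ell\zeta_1=1,\qquad \operatorname{Re}\,\ell\,\Pi\Phi\zeta_1\ge0\quad\text{for all }\Phi\in\mathcal M. \tag{5}
$$

**Proof:** Let $v\neq0$ lie in the generalized eigenspace of $S$ at $\lambda$, and put $\zeta=\mathbf Xv$. For $g=(-,-)$, (4) gives $\mathbf C_g\mathbf A_g^k\zeta=-\mathrm{col}(F,F)S^kv$. Hence $\zeta\notin\mathcal O$ by observability.

Let $V$ be the smallest common invariant subspace of the $\mathbf A_g$ containing $\zeta$ and $\mathcal O$. Let $V'\supset\mathcal O$ be a maximal proper invariant subspace of $V$. Then $\zeta\notin V'$. We write $\equiv$ for equality modulo $V'$.

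On $V/V'$, the semigroup $\Sigma$ is irreducible, so it contains a basis $\{\Phi_k\}$ of all linear maps by (F2). By Lemma 1 the numbers $\operatorname{tr}(\Phi\Phi_k)$ are bounded over $\Phi\in\Sigma$. Thus $\Sigma$ is bounded on $V/V'$. Taking the supremum of any norm along the orbits of $\Sigma\cup\{I\}$ gives a norm for which $\Sigma$ is nonexpansive. Regard it as a seminorm $\|\cdot\|$ on $V$, scaled so that $\|\zeta\|=1$.

Let $P_g$ be the spectral projector of $\mathbf A_g$ at $\lambda$. On $V/V'$ it is the limit of the time averages of $e^{(\mathbf A_g-\lambda I)t}$, so it is nonexpansive too.

For $g\in\{(-,-),(2,-),(-,1)\}$ we have $\mathbf B_g=0$, and (4) yields

$$
e^{(\mathbf A_g-\lambda I)t}\zeta\equiv\mathbf Xe^{(S-\lambda I)t}v .
$$

The right side is a polynomial in $t$ with bounded seminorm, so it is constant modulo $V'$. Hence these three flows and their projectors fix $\zeta$ modulo $V'$.

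Write $P_{-0}\zeta=(\zeta_1,0)$ and $P_{0-}\zeta=(0,\zeta_2)$, so that $\zeta_1=\Pi\mathbf X_1v$. Both vectors have seminorm at most one, and their sum is $P_{--}\zeta\equiv\zeta$. Since follower 2 has a Hurwitz block in the graph $(-,1)$, we have $P_{-1}(0,\zeta_2)=0$. Therefore $P_{-1}(\zeta_1,0)\equiv\zeta$, and $\|(\zeta_1,0)\|=1$. In particular, $v\mapsto\zeta_1$ is injective. Let $Z$ be its range.

Given $\Phi\in\mathcal M$, form $\boldsymbol\Phi$ by replacing $\Pi,\mathcal A_0,\mathcal A_1$ in its defining product with $P_{--},\mathbf A_{--},\mathbf A_{2-}$. Then $\boldsymbol\Phi$ is nonexpansive, $\boldsymbol\Phi\zeta\equiv\zeta$, and $\boldsymbol\Phi(\zeta_1,0)=(\Phi\zeta_1,0)$. Consequently

$$
P_{-0}\boldsymbol\Phi(0,\zeta_2)\equiv(\zeta_1-\Pi\Phi\zeta_1,\,0),
$$

and the right side has seminorm at most one. By the Hahn–Banach theorem, choose $\ell$ with $\ell\zeta_1=1$ and $|\ell z_1|\le\|(z_1,0)\|$ whenever $(z_1,0)\in V$. Then $|1-\ell\Pi\Phi\zeta_1|\le1$, which implies (5). ∎

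Fix a complex composition series of $(\mathcal A_0,\mathcal A_1)$. Call a factor $\mathcal U$ a *$\lambda$-factor* if $\lambda$ is an eigenvalue of $\mathcal A_0$ on $\mathcal U$ and the trace of $\mathcal A_0-\lambda I$ on $\mathcal U$ is real.

**Lemma 3.** *The series has at least $m_\lambda$ $\lambda$-factors.*

**Proof:** Let $\mathfrak A$ be the real span of $\mathcal M$. It is a real algebra, and by analyticity in $t$ it contains $I$ and both $\mathcal A_k-\lambda I$.

Let $\mathfrak A_{\mathcal U}$ be its image on a factor $\mathcal U$. By (F2), $\mathfrak A_{\mathcal U}+\mathrm j\mathfrak A_{\mathcal U}=\operatorname{End}\mathcal U$. So $\mathfrak A_{\mathcal U}\cap\mathrm j\mathfrak A_{\mathcal U}$ is an ideal of $\operatorname{End}\mathcal U$, and is either everything or zero. In the second case, a real basis of $\mathfrak A_{\mathcal U}$ is a complex basis of $\operatorname{End}\mathcal U$. Left multiplication by $M\in\mathfrak A_{\mathcal U}$ has a real matrix in this basis, so its trace $\dim\mathcal U\cdot\operatorname{tr}M$ is real. Hence, if $\Pi\mathcal U\ne0$ and $\mathcal U$ is not a $\lambda$-factor, then $\mathfrak A_{\mathcal U}=\operatorname{End}\mathcal U$.

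The algebra $\mathfrak B=\Pi\mathfrak A\Pi$ acts on $\operatorname{im}\Pi$, and its complex factors there are the nonzero spaces $\Pi\mathcal U$. By (F2) and the preceding paragraph, almost every $R\in\mathfrak B$ has three properties:

- its eigenvalues on each $\Pi\mathcal U$ are simple;
- nonisomorphic factors $\mathcal U$ give disjoint spectra;
- it has no real eigenvalue on $\Pi\mathcal U$ unless $\mathcal U$ is a $\lambda$-factor.

Let $\mathcal C$ be the convex cone generated by $\Pi\mathcal M\Pi$. It is closed under products and spans $\mathfrak B$, so we can choose such an $R$ in its interior. From each $\Pi\mathcal U$ take the largest real eigenvalue of $R$, if there is one, and call the resulting set $\Lambda$. The spectral subspace of $R$ in $\operatorname{im}\Pi$ for $\Lambda$ has dimension at most the number of $\lambda$-factors. It remains to show that every nonzero $\zeta_1\in Z$ has a nonzero spectral component in this subspace.

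In the real space $Y=\mathfrak B\zeta_1$, let $\mathcal K$ be the closure of $\mathcal C\zeta_1$. By (5), $-\zeta_1\notin\mathcal K$. So $Y_0=\mathcal K\cap(-\mathcal K)$ is a proper $\mathfrak B$-invariant subspace of $Y$. The image of $\mathcal K$ in $Y/Y_0$ is closed and pointed, has nonempty interior, and is preserved by $R$.

Let $\rho$ be the spectral radius of $R$ on $Y/Y_0$. By (F3), there is a nonzero functional $\psi$ on $Y/Y_0$, nonnegative on $\mathcal K$, with $\psi R=\rho\psi$. Since $R$ is interior to $\mathcal C$, the vector $R\zeta_1$ is interior to $\mathcal K$. Thus $\rho\,\psi\zeta_1=\psi R\zeta_1>0$, and $\zeta_1$ has a nonzero spectral component at $\rho$.

Finally, $\rho$ is the largest real eigenvalue of $R$ on some real factor of $Y/Y_0$. By (F1), this factor is isomorphic to a real factor of some $\Pi\mathcal U$. If $Y_1$ is a minimal nonzero real invariant subspace of $\Pi\mathcal U$, then $\Pi\mathcal U$ equals $Y_1$ or $Y_1\oplus\mathrm jY_1$. So $R$ has the same real eigenvalues on $\Pi\mathcal U$ as on each of its real factors. Hence $\rho\in\Lambda$. ∎

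Next we separate these modes from the internal model by interpolating between two modes of the controller. We drop the index of follower 1 and write $A,B,C$ for its actual, perturbed matrices.

Substituting $y=\bar y+Du$ with $\bar y=Cx$ puts (3) in the form

$$
\mathrm{col}(u,\dot\xi)=\Theta\,\mathrm{col}(x,\bar y,\xi,d),
$$

where $\Theta$ does not depend on $w$. Let $\Theta_0$ and $\Theta_1$ correspond to $\mathcal N_1=\emptyset$ and $\mathcal N_1=\{2\}$, with $\Theta_0$ padded by zero columns. The law $(1-a)\Theta_0+a\Theta_1$ has the closed-loop block

$$
\mathcal A_a=\mathcal A_0+a\mathcal E,\qquad \mathcal E=\mathcal A_1-\mathcal A_0 .
$$

For small $a$ the substitution can be reversed. This gives a law of the form (3) with $I-K_3D$ invertible. Its state matrix $G(a)$ is continuous in $a$, and $G(0)=G_1^0$. In Lemmas 4 and 5, $K_1,K_2,K_3,L_1,L_2$ denote the gains of this law.

The following lemma adapts the classical principle of [10].

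**Lemma 4.** *Let $w\in W$, let $a$ be small, and suppose that $\mathcal A_a$ and $S$ have no common eigenvalue. Then $\lambda$ is an eigenvalue of $G(a)$ of algebraic multiplicity at least $q\nu_\lambda$.*

**Proof:** Let follower 2 listen to the leader. The interpolated system is an affine combination of the systems for $(-,0)$ and $(2,0)$, so it satisfies (4). By uniqueness for the Sylvester equation, its steady-state map differs from $\mathbf X$ by a matrix with range in $\mathcal O$. Hence the steady-state error is zero.

The same holds for all nearby $w_1$, and the steady state of follower 2 does not depend on $w_1$. The steady state $(x,\xi,u)=(Xv,Qv,Uv)$ therefore satisfies

$$
\begin{aligned}
XS&=AX+BU,& CX+DU&=-F,\\
U&=K_1X+K_2Q+R_1,& QS&=G(a)Q+L_1X+R_2,
\end{aligned} \tag{6}
$$

with $R_1,R_2$ independent of $w_1$.

Put $\nu=\nu_\lambda$. Choose an injective $J$ with $SJ=JS_\lambda$, where $S_\lambda$ is an upper Jordan block of size $\nu$ at $\lambda$. Let $\mathcal S$ be the space of pairs $(X',Q')$ of complex matrices with $\nu$ columns such that $Q'S_\lambda=G(a)Q'+L_1X'$. With $U'=K_1X'+K_2Q'$, consider on $\mathcal S$ the map

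$$
(X',Q')\mapsto\mathrm{col}\big(X'S_\lambda-AX'-BU',\;-CX'-DU'\big).
$$

Its image is closed under right multiplication by $S_\lambda$. Differentiating (6) in a direction $(\Delta A,\Delta C)$ shows that the image contains $\mathrm{col}(\Delta A,\Delta C)XJ$.

The first column of $XJ$ is nonzero. Otherwise an eigenvector $v$ of $S$ would satisfy $Xv=0$, hence $BUv=0$, $Uv=0$ and $Fv=0$, contrary to observability. Thus $(XJ,S_\lambda)$ is observable, and the image is all of $\mathbb C^{(n+q)\times\nu}$.

It follows that $\dim\mathcal S\ge(n+q)\nu$. The pairs with $X'=0$ then form a space of dimension at least $q\nu$. This space is isomorphic to $\ker(G(a)-\lambda I)^\nu$. ∎

Now regard $\chi=\det(sI-\mathcal A_a)$ as a real polynomial in $s$, $a$ and the entries of $A,B,C$. It has degree at most one in each row of $[A\ B]$ and in each column of $\mathrm{col}(A,C)$. So the variables of one such row or column occur in at most one irreducible factor, and that factor is not repeated. Every entry of $A$ occurs in $\chi$, since the part of highest degree in $A$ is a nonzero multiple of $\det A$. Hence one irreducible factor contains all the plant variables that occur:

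$$
\chi=c(s,a)\,f(s,a,w_1). \tag{7}
$$

Here $c$ and $f$ are real and monic in $s$, and $f$ is irreducible and involves $A_{11}$.

**Lemma 5.**

*(i) For small $a$, $c(s,a)$ divides $\det(sI-G(a))$.*

*(ii) Suppose that $f$ involves $a$. For almost every $(a,w_1)$, all roots of $f$ are eigenvalues of $\mathcal A_a$ on one factor $\mathcal U_*$ and on no other factor. The trace of $\mathcal A_0$ on $\mathcal U_*$ is real.*

**Proof:** (i) Apply the Kalman decomposition to $(K_2,G(a),[L_1\ L_2])$. Its uncontrollable or unobservable modes contribute the same polynomial $c_0(s)$ to $\chi$ and to $\det(sI-G(a))$. We claim that, once they are removed, no number $s$ is a closed-loop eigenvalue for every plant. Choosing a plant that avoids all roots of $c(\cdot,a)$ then shows that $c(\cdot,a)$ divides $c_0$.

Suppose that such an $s$ exists, and keep the same notation for the reduced controller. Choose a plant with $B$ injective at which the rank of $sI-\mathcal A_a$ is maximal. Take right and left null vectors $\phi=(x,\xi)$ and $\psi=(\psi_x,\psi_\xi)$. The rank is locally constant, so $\psi\,(\mathrm d\mathcal A_a)\,\phi=0$ for every variation of the plant.

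If $x=0$, then $Bu=0$, so $u=0$ and $y=0$. This gives $K_2\xi=0$ and $G(a)\xi=s\xi$, contradicting observability. Thus $x\ne0$, and varying $A$ gives $\psi_x=0$. Varying $C$ changes $y$ by $(I-DK_3)^{-1}(\mathrm dC)x$, which gives $\psi_\xi L_2=0$. The equation $\psi\mathcal A_a=s\psi$ now reads $\psi_\xi L_1=0$ and $\psi_\xi G(a)=s\psi_\xi$. This contradicts controllability.

(ii) The irreducible polynomial $f$ is coprime to $c$, $\partial f/\partial s$, $\partial f/\partial a$ and $\partial f/\partial A_{11}$. Off the zero sets of the corresponding resultants in $s$, each root $s_k$ of $f$ is a simple eigenvalue of $\mathcal A_a$. It is locally analytic and has nonzero derivatives in $a$ and $A_{11}$. Let $\psi_k,\phi_k$ be locally analytic left and right eigenvectors with $\psi_k\phi_k=1$, and let a superscript $x$ denote the first $n$ components. The nonzero derivatives give

$$
\psi_k\mathcal E\phi_k\ne0,\qquad \psi_k\mathbf e_1\ne0,\qquad \phi_k^x\ne0. \tag{8}
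$$

We claim that, for two distinct roots, $\psi_1\mathcal E\phi_2$ does not vanish identically on any ball of such parameters. Suppose it does. Then it also vanishes for nearby complex parameters.

Let $\pi$ be the map $(x,\xi)\mapsto(x,u)$ of the interpolated law with $d=0$, and let $\pi'=\partial\pi/\partial a$. The first $n$ rows of $\pi'$ vanish. The first $n$ rows of $\mathcal A_a$ and $\mathcal E$ are $[A\ B]\pi$ and $[A\ B]\pi'$. In particular, $[A\ B]\pi\phi_k=s_k\phi_k^x$, so $\pi\phi_1$ and $\pi\phi_2$ are linearly independent.

Choose a complex row $r$ with $r\pi\phi_2=0$ and $r\pi\phi_1\ne0$, and add $\delta r$ to the first row of $[A\ B]$. This adds $\delta\mathbf e_1r\pi$ to $\mathcal A_a$ and $\delta\mathbf e_1r\pi'$ to $\mathcal E$. The pair $(s_2,\phi_2)$ is unchanged, while $s_1$ moves with nonzero derivative by (8). For small $\delta\ne0$, its new value $s$ has the left eigenvector $\psi=r\pi(sI-\mathcal A_a)^{-1}$, with $\delta\psi\mathbf e_1=1$. The assumed identity becomes

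$$
r\big(\pi h(s)+\pi'\phi_2\big)=0,\qquad h(s)=(sI-\mathcal A_a)^{-1}\mathcal E\phi_2 .
$$

This holds for infinitely many $s$, hence identically. The permitted rows $r$ are dense in the annihilator of $\pi\phi_2$. Therefore $\pi h(s)+\pi'\phi_2=\mu(s)\pi\phi_2$ for a scalar function $\mu$.

The first $n$ rows give $h^x=\mu\phi_2^x$. The first $n$ rows of $(sI-\mathcal A_a)h=\mathcal E\phi_2$ give

$$
s\,h^x=[A\ B](\pi h+\pi'\phi_2)=\mu s_2\phi_2^x=s_2h^x .
$$

Thus $h^x$ vanishes identically. But its residue at $s_2$ is $\phi_2^x\,\psi_2\mathcal E\phi_2$, which is nonzero by (8). The claim follows.

By analyticity, for almost every $(a,w_1)$ all the numbers $\psi_k\mathcal E\phi_l$ are nonzero. A common invariant subspace containing $\phi_l$ contains every spectral component of $\mathcal E\phi_l$, hence every $\phi_k$. So all the $s_k$ belong to one factor $\mathcal U_*$, and being simple they belong to no other.

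The matrices $\mathcal A_0$ and $\mathcal A_1$ are real. By (F1), the complex conjugate of $\mathcal U_*$ is isomorphic to a factor of the series. It carries the numbers $\bar s_k$, which are again roots of $f$, so that factor is $\mathcal U_*$. Hence the trace of $\mathcal A_0$ on $\mathcal U_*$ is real. ∎

We can now prove the internal model principle.

**Theorem 1.** *Let $N\ge2$ and let Assumptions 1 and 2 hold. If a law (3) solves the robust consensus tracking problem, then $\chi_*(s)$ divides $\det(sI-G_i^0)$ for every follower $i$.*

**Proof:** Fix $w_2,\dots,w_N$. If $f$ involves $a$, use Fubini's theorem to choose $w_1\in W_1$ for which Lemma 5(ii) holds for almost every $a$. Otherwise choose any $w_1\in W_1$. In that case the roots of $f$ are eigenvalues of the Hurwitz matrix $\mathcal A_1$.

Fix an eigenvalue $\lambda$ of $S$. Set $\kappa=1$ if $\lambda=0$ and $\kappa=0$ otherwise. Take a closed disc centered at $\lambda$ that contains no other eigenvalue of $G_1^0$. If $f$ does not involve $a$, take it so small that it contains no root of $f$.

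Since $\mathcal A_1$ is Hurwitz, $\mathcal A_a$ shares an eigenvalue with $S$ for only finitely many $a$. Choose a small $a>0$ outside this set and outside the null set above.

On a $\lambda$-factor $\mathcal U$, the trace of $\mathcal A_0$ has imaginary part $\dim\mathcal U\cdot\operatorname{Im}\lambda$. So $\mathcal U_*$, when it is defined, can be a $\lambda$-factor only if $\lambda=0$. By Lemma 3, at least $m_\lambda-\kappa$ $\lambda$-factors are different from $\mathcal U_*$. By continuity, each contributes an eigenvalue of $\mathcal A_a$ in the disc. These eigenvalues differ from $\lambda$ and are not roots of $f$. By (7) and Lemma 5(i), they are eigenvalues of $G(a)$, counted with multiplicity.

Lemma 4 supplies $q\nu_\lambda$ further eigenvalues of $G(a)$ at $\lambda$ itself. Letting $a\to0$, we find that $\lambda$ is an eigenvalue of $G_1^0$ of multiplicity at least $q\nu_\lambda+m_\lambda-\kappa$. This is its multiplicity in $\chi_*$. ∎

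**Remark 2.** Unless $m=1$ and $S=0$, Theorem 1 rules out every law whose imaginary-axis modes are just those of the minimal $q$-copy used in [5, 6]. Adding stable filters or more communication does not help. The proof also shows that the extra modes of the interpolated controller are uncontrollable from the plant or unobservable by it, as the modes of a distributed observer are. We do not claim that every solution has the cascade form of [8].

**Remark 3.** The bound persists if the leader must reach every follower at every instant, provided that arbitrary weights in $[0,1]$ are admissible and the law depends continuously on them. Add to each basic graph the missing edges from the leader, with weight $\varepsilon$. The spectral radius bound and the zero-error property in the proof of Lemma 1 hold for these graphs and survive as $\varepsilon\to0$. The rest of the proof is unchanged.

**Corollary 1.** *Let $N\ge2$, let Assumptions 1 and 2 hold, and let $S$ be diagonalizable. Replace the right sides of (3) by $C^1$ functions of the same arguments that vanish at zero and have a well-posed linearization. Suppose that, for every $w\in W$ and every admissible signal, the origin is locally exponentially stable when $v=0$, and $e_i\to0$ for all small initial conditions. Then Theorem 1 holds for the Jacobian matrix $G_i^0$ at the origin.*

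**Proof:** The proof of Theorem 1 uses only periodic signals, including constant ones. For these, local exponential stability implies (P1) for the linearization. Scale an initial condition by $\varepsilon$ and divide the resulting solution by $\varepsilon$. Since $v$ is bounded, variation of constants shows that the result converges to the linearized solution uniformly on $[0,\infty)$. Hence the linearization satisfies (P2) for these signals as well. ∎

We turn to sharpness. The next lemma extends the usual positivity argument for scalar consensus ([15]) to agents with small dynamic perturbations.

**Lemma 6.** *Consider scalars $\theta_i,\vartheta_i$ and vectors $\rho_i$ governed by*

$$
\dot\theta_i=\epsilon\sum_{j=0}^Na_{ij}(t)(\vartheta_j-\vartheta_i),\qquad
\dot\rho_i=H_i\rho_i+b_i\theta_i,\qquad
\vartheta_i=(1+\delta_i)\theta_i+c_i\rho_i . \tag{9}
$$

*Suppose that $H_i+H_i^T\le-2\gamma I$, $|b_i|\le\gamma/4$, $|c_i|+|\delta_i|\le1/2$ and $0<\epsilon\le\gamma/(6N)$. With $\vartheta_0=0$, this system is uniformly exponentially stable for each admissible signal.*

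**Proof:** Put $h_i=\theta_i-|\rho_i|$, and let $\mathcal K$ be the cone where all $h_i\ge0$. Allow $\vartheta_0$ to be any nonnegative constant. On $\mathcal K$ we have $\theta_i/2\le\vartheta_i\le3\theta_i/2$. Using right derivatives, we obtain

$$
\dot\theta_i\ge-\frac\gamma4\theta_i+\epsilon\sum_ja_{ij}\vartheta_j,\qquad
\dot h_i\ge-\gamma h_i+\frac\gamma2\theta_i . \tag{10}
$$

So each vector field satisfies the tangency condition on the boundary of $\mathcal K$, and $\mathcal K$ is forward invariant.

For $\vartheta_0=1$, all graphs share an equilibrium $z^*$ with every $\vartheta_i=1$. It is interior to $\mathcal K$, because $|H_i^{-1}b_i|\le1/4$. The solution starting from zero at time $t_0$ is $z^*-\Psi(t,t_0)z^*$, where $\Psi$ is the transition matrix for $\vartheta_0=0$.

In each interval of length $T+2\tau_0$, every proper set of nodes containing the leader has an outgoing edge that is active for a time at least $\tau_0$. By (10) and induction, all $\theta_i$ along this solution have a positive lower bound after $N$ such intervals. After one more unit of time, so do all $h_i$. These bounds do not depend on $t_0$.

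Hence there are $T_1>0$ and $\delta\in(0,1)$ such that $(1-\delta)z^*-\Psi(t_0+T_1,t_0)z^*\in\mathcal K$ for every $t_0$. Since $\Psi$ preserves $\mathcal K$, it contracts by the factor $1-\delta$ the norm whose unit ball is $\{z:z^*\pm z\in\mathcal K\}$. ∎

**Theorem 2.** *Let Assumptions 1 and 3 hold.*

*(i) The problem is solved by a law (3) with $\det(sI-G_i^0)=\alpha(s)^q\beta(s)$ for all $i$.*

*(ii) If $S$ is singular, it is also solved by a law (3) for which each $\det(sI-G_i^0)$ is $\chi_*(s)$ times a Hurwitz polynomial.*

*Consequently, under Assumptions 1–3, $\chi_*$ is the greatest common divisor of $\det(sI-G_i^0)$ over all solutions. The least order of each controller is $qp_m+m$ for nonsingular $S$. For singular $S$ it is either $qp_m+m-1$ or $qp_m+m$.*

**Proof:** Let $(M_1,M_2)$ be the direct sum of $q$ controllable companion pairs, one for each output. In (i), each has polynomial $\alpha$.

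In (ii), choose $v_0\ne0$ with $Sv_0=0$. Since $Fv_0\neq0$, we may change output coordinates so that $-Fv_0=\mathbf e_1$. Give the first companion pair the polynomial $\alpha(s)/s$, so that it is empty if $\alpha=s$, and give the others $\alpha$.

By Assumption 3, the nominal regulator equations $X_iS=A_iX_i+B_iU_i$ and $C_iX_i+D_iU_i+F=0$ are solvable ([16, Theorem 1.9]). Use the local loop

$$
\begin{aligned}
u_i&=\hat K_{1i}x_i+\hat K_{2i}\varphi_i+(U_i-\hat K_{1i}X_i)\eta_i,\\
\dot\varphi_i&=M_1\varphi_i+M_2(y_i+F\eta_i).
\end{aligned} \tag{11}
$$

The nominal plant followed by $(M_1,M_2)$ is controllable, by Assumption 3 and the Hautus test. Choose the gains so that the nominal loop has a Hurwitz matrix $A_{ci}$. The loop remains stable for small $w$.

When $\dot\eta_i=S\eta_i$, the loop has a steady state with $y_i+F\eta_i=E_i(w)\eta_i$. Here $E_i$ is continuous and $E_i(0)=0$. Each component of $y_i+F\eta_i$ is obtained by applying its companion polynomial in $d/dt$ to a component of $\varphi_i$. In steady state, $\alpha(d/dt)\varphi_i=0$. Hence $E_i=0$ in (i). In (ii), $E_i=\mathbf e_1r_i$ for a row $r_i(w)$ with $r_iS=0$; when $\alpha=s$, the last identity is automatic.

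Generate $\eta_i$ by

$$
\dot\eta_i=S\eta_i+\epsilon\sum_{j=0}^Na_{ij}(t)(\mu_j-\mu_i),\qquad \mu_0=v. \tag{12}
$$

(i) Take $\mu_i=\eta_i$. The transition matrix of the errors $\eta_i-v$ is the Kronecker product of the scalar consensus transition matrix and $e^{S(t-t_0)}$. The first decays exponentially, by Lemma 6 with $b_i,c_i,\delta_i$ equal to zero. The second grows at most polynomially. The stable loops (11) then give (P1) and (P2). The matrix $G_i^0$ is block triangular with diagonal blocks $M_1$ and $S$.

(ii) Let each controller also simulate the loop (11) around the nominal plant, driven by the same $\eta_i$. Denote the simulated output by $\hat y_i$, and take

$$
\mu_i=\eta_i+v_0\,\mathbf e_1^T(y_i-\hat y_i).
$$

Now $G_i^0$ is block triangular with diagonal blocks $M_1$, $A_{ci}$ and $S$, as required.

For small $w$, the matrix $I+v_0r_i$ is invertible, and it commutes with $S$. Set $\eta_i=(I+v_0r_i)^{-1}v$ and put both loops in steady state. Then $\mu_i=v$ and $y_i=-Fv$. This is a solution with zero error for every switching signal, so it remains to prove (P1).

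Let $v=0$. Modulo $\operatorname{span}\{v_0\}$ we have $\mu_i=\eta_i$, so (12) is uniformly exponentially stable on the quotient, as in (i). On the invariant subspace $\eta_i=\theta_iv_0$, the closed loop has the form (9). Here $\rho_i$ consists of two blocks: the difference between the true and simulated loop states, and the simulated loop state.

At $w=0$, the two blocks are decoupled and both have matrix $A_{ci}$. Moreover, $\theta_i$ enters only the second block, $y_i-\hat y_i$ depends only on the first, and $\delta_i=0$. Choose coordinates in which all $A_{ci}+A_{ci}^T\le-3\gamma I$ for some $\gamma>0$. Rescale the two blocks separately so that $|b_i|<\gamma/4$ and $|c_i|<1/2$.

With $\epsilon=\gamma/(6N)$, the hypotheses of Lemma 6 now hold on a neighborhood of $w=0$ that does not depend on the signal. The full system is block triangular, with bounded coefficients and uniformly exponentially stable diagonal blocks. This proves (P1). The final assertions follow from (i), (ii) and Theorem 1. ∎

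**Remark 4.** The law in (i) is the state feedback law of [8], with the observer of [2] and an inessential feedforward term. What is new is its minimality. The law in (ii) uses the uncertain plant to carry one constant mode of the leader, which is the single exception allowed by Lemma 5. Both laws use the follower's own state and let the leader's neighbors receive $v$.

## 4 An Example

Take the nominal matrices of the three followers in [8, Section 4], and allow all entries of $A_i,B_i,C_i$ to be uncertain. The leader is a harmonic oscillator, so $q=1$ and $\alpha=\beta=s^2+1$. The three plants are controllable, and their zero polynomials are $s$, $1$ and $s^3+s-3$. None vanishes at $\pm\mathrm j$, so Assumptions 1–3 hold.

A follower with permanent access to its tracking error needs only a second-order controller. Under all admissible switching signals, Theorems 1 and 2 show that each follower needs order four, and that four suffices.

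The mechanism behind the bound can be seen in a simplified model. Let each of two followers store a complex amplitude $\theta_i$, and let $\theta_0=0$. An isolated follower keeps its amplitude. While listening to agent $j$, it obeys

$$
\dot\theta_i=(1+\mathrm j\delta)(\theta_j-\theta_i).
$$

Here $\delta\neq0$ represents a phase error caused by passing the signal through an uncertain plant.

Apply the graphs $(-,0)$, $(-,1)$, $(0,-)$ and $(2,-)$ in turn. Hold each for a time $t=k\pi/|\delta|\ge\tau_0$, with $k$ odd. With $\varepsilon=e^{-t}$, one period multiplies $\mathrm{col}(\theta_1,\theta_2)$ by

$$
\begin{bmatrix}(1+\varepsilon)^2+\varepsilon^2&(1+\varepsilon)\varepsilon^2\\1+\varepsilon&\varepsilon^2\end{bmatrix}.
$$

This matrix is positive and has a diagonal entry greater than one. So every nonzero phase error leads to instability, whatever the dwell time. The growth can be very slow when $\delta$ is small, and Theorem 1 likewise gives no rate of divergence.

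## 5 Conclusions

For linear robust tracking of an imaginary-axis leader under all jointly connected switching digraphs, the costs of uncertainty and of switching add up. Under our assumptions, each follower needs the $q$-copy internal model and one more copy of the leader, less exactly one integrator when the leader has a constant mode. The proof uses directed links and the absence of a known bound on the connectivity period. Undirected networks, known connectivity periods, and controllers that depend explicitly on time remain to be studied.
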